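# Sharp Thresholds for Mean-Field Moment Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field moment propagation (MFMP) corrects variational Bayes by averaging full conditional distributions and matching moments. We determine how far its guarantees extend for Gaussian approximating families, a fixed number $K\ge2$ of blocks, and strongly log-concave posteriors with condition number $\kappa$ in arbitrary dimension $d$. If $\kappa<(\sqrt K+1)/(\sqrt K-1)$, the MFMP equations have a unique solution and the updates converge geometrically. For every $\kappa$ above this threshold, finding even a rough solution is PPAD-hard and needs $\exp(d^c)$ evaluations of the log posterior and its derivatives in the worst case, for some $c>0$. The variances have their own threshold, $3+2\sqrt2$, for every $K$. Below it we find the exact worst-case factor by which they are overstated. Above it there are posteriors for which every solution overstates a variance by a factor of at least a constant times $d$.

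## 1 Introduction

Deterministic approximations are used in Bayesian inference because they are expected to cost less than sampling. Mean-field variational Bayes (MFVB) is the standard example, although its variances are often too small.

Ormerod et al. (2022) proposed mean-field moment propagation (MFMP) as a remedy. Each block's full conditional is averaged over the approximations to the other blocks, and the result is projected onto a parametric family by matching moments. Without the projection, this is the factorized neighbors algorithm of Rosen-Zvi et al. (2005). Ormerod et al. establish consistency and, for two blocks, asymptotically correct variances. Their theorems fix the dimension and assume that the limiting equations have a unique solution. They leave open convergence and accuracy in non-conjugate and multi-block models, and suggest work on initialization and acceleration.

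For competing methods, convergence is well understood when the posterior is strongly log-concave with any fixed condition number $\kappa$. The MFVB solution is unique and coordinate ascent converges geometrically (Arnese and Lacker, 2024; Lavenant and Zanella, 2024). The random scan Gibbs sampler also converges geometrically (Ascolani et al., 2024). Gaussian variational Bayes takes polynomially many derivative evaluations (Lambert et al., 2022), and Park et al. (2026) give a lower bound for it that is nearly linear in $\kappa$. Caprio et al. (2026) study Wasserstein contraction of coordinate ascent and compare it with the criterion of Dobrushin (1970). We know of no corresponding results for MFMP.

Since MFMP lies between MFVB and Gibbs sampling, one might expect similar guarantees for every $\kappa$. In this paper we show that, with Gaussian families, they stop at an explicit condition number. Beyond it, the approximation can be far harder to compute than the posterior moments themselves.

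The reason is an asymmetry in the update. The block being updated follows its exact conditional, while all other blocks are Gaussian. In high dimension a single draw reveals which block is the non-Gaussian one. A log-concave posterior can therefore present a different model to each update.

We make three contributions. First, we prove geometric convergence for $\kappa<(\sqrt K+1)/(\sqrt K-1)$. Second, we prove an unconditional superpolynomial query lower bound, and PPAD-hardness, above that threshold. Third, we show that $3+2\sqrt2$ is the threshold for dimension-free accuracy of the variances, and find the optimal bound on overstatement below it.

Section 2 fixes notation and Section 3 states the theorems. Section 4 constructs the examples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Mean-field moment propagation

Fix $K\ge2$ and $\kappa>1$, and let $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^d$. Write $\mathcal P_d(\kappa)$ for the class of posteriors $p(\theta\mid\mathcal D)\propto e^{-U(\theta)}$, with any partition into $K$ blocks, such that $U$ is smooth,

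$$I\preceq\nabla^2U\preceq\kappa I,$$

and the mode lies within distance $d$ of the origin. The last condition matters only when counting evaluations.

Given approximations $q_1,\dots,q_K$ to the marginals, put

$$\widetilde q_k(\theta_k)=\int p(\theta_k\mid\mathcal D,\theta_{-k})\prod_{j\ne k}q_j(d\theta_j).$$

Let $\Pi\nu$ be the Gaussian with the mean and covariance of $\nu$. With Gaussian families, the MFMP equations are

$$q_k=\Pi\widetilde q_k,\qquad k=1,\dots,K.\tag{1}$$

A *sweep* applies the $K$ corresponding updates, cyclically or in parallel. We do not consider the separate algorithm that Ormerod et al. call Gaussian moment propagation, which maintains a joint Gaussian.

Let $W$ be the quadratic Wasserstein distance. Gaussians $q_1,\dots,q_K$ form an *$\epsilon$-solution* if $W(q_k,\Pi\widetilde q_k)\le\epsilon$ for every $k$, and a *solution* if this holds with $\epsilon=0$. Posterior standard deviations are at most one, so an update of a 1-solution may still move a mean by a full standard deviation.

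A *query* returns $U$ and its derivatives of any order at one chosen point.

## 3 Thresholds for computation and accuracy

Define

$$\kappa_K=\frac{\sqrt K+1}{\sqrt K-1},\qquad L=\frac{\kappa-1}{2\sqrt\kappa},\qquad D(\kappa)=1-(\sqrt\kappa-\sqrt2)_+^2 .$$

Then $L\sqrt{K-1}<1$ exactly when $\kappa<\kappa_K$, and $D(\kappa)>0$ exactly when $\kappa<\kappa_2=3+2\sqrt2$.

### 3.1 Computing a solution

**Theorem 1.** *Let $\kappa<\kappa_K$. For every posterior in $\mathcal P_d(\kappa)$, the equations (1) have exactly one solution $q^\star$. From any Gaussian start, each sweep multiplies $\max_kW(q_k,q_k^\star)$ by at most $L\sqrt{K-1}$. An $\epsilon$-solution can be found with probability at least $2/3$ using a number of queries polynomial in $d$ and $1/\epsilon$.*

Our main result is that no algorithm extends this range, except possibly to its endpoint.

**Theorem 2.** *Let $\kappa>\kappa_K$. There is $c>0$ such that, for all large $d$, the class $\mathcal P_d(\kappa)$ contains a family of posteriors with the following properties.*

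1. *The equations (1) have a solution for every member.*
2. *Any randomized algorithm that finds a 1-solution with probability at least $2/3$ for every member makes at least $\exp(d^c)$ queries in the worst case.*
3. *As $d\to\infty$, all members are within $W$-distance $o(1)$ of one explicit distribution under which the blocks are independent.*

*Finding a 1-solution, under the promise that the posterior is in $\mathcal P_d(\kappa)$ and has a solution, is PPAD-hard when the input is a polynomial-time program for $U$ and $\nabla U$.*

The query bound covers every scheme that computes its integrals from evaluations of the posterior, whatever initialization, damping or acceleration it uses. By the third property, the exact posterior moments of the same examples are known, up to vanishing error, without any queries.

### 3.2 Accuracy of the variances

Let $\Sigma_k$ be the covariance of $q_k$, and let $V_k=\mathbb V(\theta_k\mid\mathcal D)$.

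**Theorem 3.** *The following hold for every $K\ge2$.*

*(i) If $\kappa<3+2\sqrt2$, every solution for a posterior in $\mathcal P_d(\kappa)$ satisfies*

$$\frac1\kappa V_k\preceq\Sigma_k\preceq\frac{\kappa}{D(\kappa)}V_k .$$

*No smaller upper constant is valid in all dimensions.*

*(ii) If $\kappa>3+2\sqrt2$, there is $c>0$ such that, for all large $d$, some posterior in $\mathcal P_d(\kappa)$ has a solution, and every solution overstates the variance of some coordinate by a factor of at least $cd$. The same overstatement occurs whenever each $q_k$ is Gaussian or multivariate $t$ with more than four degrees of freedom and has the mean and covariance of $\widetilde q_k$.*

The last statement covers the $t$ families with which Ormerod et al. recover exact marginals in conjugate models. If the examples are rescaled to have curvature between $n$ and $\kappa n$, all posterior variances are at most $1/n$, while some MFMP variance stays bounded away from zero when $d$ is proportional to $n$. This does not contradict their fixed-dimensional theorems.

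## 4 Examples

Both examples use a small fixed constant $\eta>0$. The notation $O(\cdot)$ hides constants that depend only on $K$ and the condition numbers. The positive constants $C,c$ may also depend on $\eta$. None depends on a dimension or a scale parameter.

### 4.1 Marker variables

Let $\phi$ be the density of $Z\sim N(0,1)$, and put

$$h(t)=\sin2t-2e^{-3/2}\sin t,\qquad \pi(t)=\phi(t)\{1+\eta h(t)\}.$$

Since $h$ is odd and $\mathbb E\,Zh(Z)=0$, the density $\pi$ has mean zero and variance one. The mean of $h$ is zero under $\Pi\pi=\phi$, but is $s_0=\eta\,\mathbb Eh(Z)^2>0$ under $\pi$.

Split each block as $\theta_k=(v_k,x_k)$, with a *core* $v_k$ and a *marker* $x_k\in\mathbb R^N$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one below $s_0/3$ and zero above $2s_0/3$. Set

$$S(x_k)=\frac1N\sum_lh(x_{kl}),\qquad\chi_k=\chi\{S(x_k)\},\qquad\omega_k=(1-\chi_k)\prod_{j\ne k}\chi_j .$$

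Thus $\omega_k=1$ when block $k$ is the only one that looks non-Gaussian. Given smooth functions $U_0,\dots,U_K$ of $v=(v_1,\dots,v_K)$, let $\Delta_k=U_k-U_0$ and

$$U(\theta)=U_0(v)+\sum_{k=1}^K\omega_k\Delta_k(v)-\sum_{k,l}\log\pi(x_{kl}).\tag{2}$$

**Lemma 1.** *Suppose that $\alpha I\preceq\nabla^2U_k\preceq\beta I$ for $k=0,\dots,K$, where $1/4\le\alpha\le1\le\beta$. Suppose also that $|\Delta_k|\le B^2$ and $|\nabla\Delta_k|\le B$. If $\delta=B/\sqrt N\le c$, the posterior defined by (2) has the following properties.*

*(a) The eigenvalues of $\nabla^2U$ lie in $[\alpha-O(\eta),\beta+O(\eta)]$.*

*(b) It is within $W$-distance $C\delta$ of the law proportional to $e^{-U_0}\otimes\pi^{\otimes KN}$.*

*(c) Let each $q_k$ be Gaussian or multivariate $t$ with more than four degrees of freedom, with $W(\Pi q_k,\Pi\widetilde q_k)\le\epsilon\le2$. Write $q_k^\circ$ for its core marginal. Let $r_k$ be the law of $v$ obtained by drawing $v_{-k}$ from $\prod_{j\ne k}q_j^\circ$ and then $v_k$ from the full conditional of $e^{-U_k}$. If $r_k^\circ$ is its $v_k$-marginal, then*

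$$W(\Pi q_k^\circ,\Pi r_k^\circ)\le\epsilon+C\delta .$$

*(d) If $\nabla U_0(v)-av$ is bounded for some $a>0$, then (1) has a solution.*

So the posterior follows $U_0$, while the $k$th update follows $U_k$. In effect, MFMP is made to use incompatible conditionals, like those of a dependency network (Heckerman et al., 2000).

To keep $\Delta_k$ bounded, fix a smooth nonincreasing $\zeta$ that equals one on $[0,1]$, vanishes on $[C,\infty)$, and satisfies $t|\zeta'(t)|+t^2|\zeta''(t)|\le\eta$. A smooth step applied to a small multiple of $\eta\log t$ will do. Write $\zeta_R(z)=\zeta(|z|/R)$. For a quadratic form $Q$ with Hessian $O(1)$,

$$\nabla(\zeta_RQ)=\zeta_R\nabla Q+O(\eta|z|),\qquad\nabla^2(\zeta_RQ)=\zeta_R\nabla^2Q+O(\eta).\tag{3}$$

### 4.2 A posterior with inflated variances

Fix $\kappa'\in(1,\kappa)$ and put

$$s=\min\{1,\sqrt{2/\kappa'}\},\qquad\ell=\sqrt{(1-s)(\kappa's-1)},\qquad A=\kappa'+1-1/s .$$

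Then $1-\ell^2=sD(\kappa')$, and both

$$H_1=\begin{pmatrix}1/s&\ell/s\\ \ell/s&A\end{pmatrix}\qquad\text{and}\qquad H_2=\begin{pmatrix}A&-\ell/s\\-\ell/s&1/s\end{pmatrix}$$

have eigenvalues $1$ and $\kappa'$. Take scalar cores, let $z=(v_1,v_2)$, and define

$$U_0=\tfrac12\kappa'|v|^2,\qquad\Delta_k=\tfrac12\zeta_R(z)\,z^T(H_k-\kappa'I)z\quad(k=1,2),\qquad\Delta_k=0\quad(k>2).$$

Ignoring the cutoff, the first two updates use the conditionals $N(-\ell v_2,s)$ and $N(\ell v_1,s)$. Their common variance would then satisfy $\sigma^2=\ell^2\sigma^2+s$, that is, $D(\kappa')\sigma^2=1$. When $D(\kappa')<0$, the variance must instead reach the scale of the cutoff. The opposite signs prevent the means from escaping beyond the cutoff.

### 4.3 A posterior that encodes a fixed point problem

We reduce from the following problem, whose hard instances go back to Hirsch et al. (1989).

**Brouwer problem.** There are constants $L_0,\epsilon_0,c_0>0$ with the following property. Let $f:[0,1]^m\to[0,1]^m$ be $L_0$-Lipschitz in the maximum norm, and seek $t$ with $\|f(t)-t\|_\infty\le\epsilon_0$. For large $m$, a randomized algorithm with success probability $2/3$ needs $2^{c_0m}$ evaluations of $f$ in the worst case (Babichenko, 2016). When $f$ is given by a circuit, the problem is PPAD-hard (Rubinstein, 2018, Theorem 3 and Lemma 1 of the arXiv version).

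Extend $f$ to $\mathbb R^m$ by clipping its argument to the cube. Supplementary Section E.1 gives a smooth $F:\mathbb R^m\to[0,1]^m$ with $\|F-f\|_\infty\le\epsilon_0/2$. Its first two derivatives are bounded in Euclidean operator norm by an integer $P\ge m$ that is polynomial in $m$ and independent of $f$. For large $m$, set

$$\gamma=P^{-7},\qquad R=P^9,\qquad R'=P^{14},\qquad N=P^{29},\qquad M=P^{56}.$$

Using $F$ directly as a conditional mean is not enough, because MFMP could inflate its variance and average $F$ over a wide region. We therefore add a *register*, which lets a conditional read the mean of $q_2$ from a single draw.

Let $v_k=u_k\in\mathbb R^m$ for $k\ne2$, and let $v_2=(u_2,y)$ with $u_2\in\mathbb R^m$ and $y\in\mathbb R^{m\times M}$. With $g(t)=e^{-1/2}-\cos t$, define

$$U_0=\tfrac12|u|^2+\tfrac12|y|^2-\sum_{i,l}\log\{1+\eta\sin(u_{2i}/\sqrt M)\,g(y_{il})\},\qquad T_i(y)=\frac{2e}{\eta\sqrt M}\sum_lg(y_{il}).$$

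The conditional variance of $y_{il}$ records $u_{2i}$. Gaussian projection replaces that variance by its average, so under $q_2$ the statistic $T$ estimates the *mean* of $u_2$.

Let $w_k=(K-1)^{-1}\sum_{j\ne k}u_j$ and $\lambda=(K-1)/K$. The intended conditional means are

$$b_1=(1-\eta^2)w_1+(\eta^2-\gamma)T+\gamma R\,F(T/R),\qquad b_k=w_k\quad(k\ge2).$$

With $z_1=(u,\eta T)$ and $z_k=u$ for $k\ge2$, put

$$Q_k=\tfrac12\lambda|u_k-b_k|^2-\tfrac12|u_k|^2,\qquad\Delta_k=\zeta_{R'}(z_k)\,Q_k .$$

Updates $2,\dots,K$ force the means of the $u_k$ to be nearly equal. The first update then forces their common value, divided by $R$, to be nearly fixed by $F$.

**Lemma 2.** *For this choice, the eigenvalues of the Hessian of (2) lie in $[1-K^{-1/2}-O(\eta),\,1+K^{-1/2}+O(\eta)]$. In every 2-solution, the mean $\mu_2$ of $u_2$ satisfies*

$$|F(\mu_2/R)-\mu_2/R|\le CP^{-3/2}.$$

## 5 Conclusion

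For strongly log-concave posteriors, MFMP with Gaussian families is tractable below $\kappa_K$ and intractable in the worst case above it. Its variances are within a dimension-free factor of the truth below $3+2\sqrt2$, and need not be above it. With three or more blocks there is thus a range of $\kappa$ in which every solution has controlled variances, yet finding one is hard.

The examples are artificial, and the exponent $c$ in Theorem 2 is small. They show that a broader convergence theory must use more than bounds on the Hessian. We have not settled the complexity at $\kappa=\kappa_K$, or whether Theorem 2 extends to non-Gaussian families.

---

# Supplementary Material

## A Moment and transport results

Write $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. We use the following standard facts.

**(F1)** $W(\Pi\nu,\Pi\nu')\le W(\nu,\nu')$ (Gelbrich, 1990). The left side does not increase on taking marginals. It bounds the differences between the means, between the root mean square norms and, in one dimension, between the standard deviations. Also,

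$$W^2\{N(\mu,\Gamma),N(0,I)\}=|\mu|^2+\|\Gamma^{1/2}-I\|_F^2 .$$

**(F2)** If $\nu\propto e^{-G}$, $\nu'\propto e^{-G'}$ and $\nabla^2G\succeq\alpha I$, then

$$W(\nu,\nu')\le\alpha^{-1}\|\nabla G-\nabla G'\|_{L^2(\nu')}.$$

This combines the transport and logarithmic Sobolev inequalities (Otto and Villani, 2000). Since $W^2$ is jointly convex, such bounds on conditionals can be averaged in mean square.

**(F3)** For such a $\nu$ on $\mathbb R^m$, the mean squared distance from the mode is at most $m/\alpha$, and $\mathbb E\nabla G=0$. For smooth Lipschitz $X$,

$$\max_a\mathbb E\{2a^T\nabla X-a^T\nabla^2G\,a\}\le\mathbb V(X)\le\mathbb E\max_a\{2a^T\nabla X-a^T\nabla^2G\,a\}.$$

The left inequality is the Cramér–Rao bound, obtained from $\mathbb V(X-a^T\nabla G)\ge0$ by integration by parts. The right is that of Brascamp and Lieb (1976). In particular, $\kappa^{-1}I\preceq V_k\preceq I$.

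## B Proofs of the upper bounds

### B.1 Supporting lemmas

**Lemma 3.** *For a posterior in $\mathcal P_d(\kappa)$, the map $\theta_{-k}\mapsto p(\theta_k\mid\mathcal D,\theta_{-k})$ is $L$-Lipschitz in $W$.*

**Proof.** Take two conditioning values with difference $b\ne0$. Run the two Langevin diffusions from the same point with the same Brownian motion. Their difference $a$ satisfies

$$\tfrac12\tfrac{d}{dt}|a|^2=-(a,0)^TH(a,b),$$

where $H$ is an average of Hessians of $U$. For $a\ne0$, let $e_1,e_2$ be the unit vectors along $(a,0)$ and $(0,b)$, and let $\vartheta=e_1^THe_1$. As in the Kantorovich inequality, $(H-I)(\kappa I-H)\succeq0$ gives

$$(e_1^THe_2)^2\le|He_1|^2-\vartheta^2\le(\vartheta-1)(\kappa-\vartheta)\le L^2\vartheta^2 .$$

The derivative above is therefore at most $-\vartheta|a|(|a|-L|b|)$, so $|a|\le L|b|$ at all times. Let time tend to infinity. ∎

**Lemma 4.** *For a posterior in $\mathcal P_d(\kappa)$ and a unit vector $e_1$, let $\mathsf m(\theta_{-k})$ and $s(\theta_{-k})$ be the conditional mean and variance of $e_1^T\theta_k$. Then $1/\kappa\le s\le1$ and $|\nabla\mathsf m|^2\le(1-s)(\kappa s-1)$.*

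**Proof.** Work under the full conditional. For a unit vector $e_2$, put $X=e_1^T\theta_k$ and $Y=-e_2^T\nabla_{-k}U$. Then $e_2^T\nabla\mathsf m=\operatorname{Cov}(X,Y)=:o$. Let $b=\mathbb E(e_2^T\nabla^2_{-k}U\,e_2)-\mathbb V(Y)$, and define

$$\Psi=st_1^2+2ot_1t_2-bt_2^2,\qquad J(a)=2t_1e_1^Ta-(a,t_2e_2)^T\nabla^2U\,(a,t_2e_2).$$

Applying (F3) to $t_1X+t_2Y$ gives $\max_a\mathbb EJ\le\Psi\le\mathbb E\max_aJ$. Hence, for all real $t_1,t_2$,

$$t_1^2/\kappa-\kappa t_2^2\le\Psi\le t_1^2-t_2^2 .$$

It follows that $1/\kappa\le s\le1$ and

$$o^2\le(1-s)(b-1),\qquad o^2\le(s-1/\kappa)(\kappa-b).$$

Multiply these by $s-1/\kappa$ and $1-s$ respectively, add, and divide by $1-1/\kappa$. ∎

### B.2 Proof of Theorem 1

We follow Dobrushin's argument. By Lemma 3, (F1) and a product coupling,

$$W(\Pi\widetilde q_k,\Pi\widetilde q_k')\le L\Big\{\sum_{j\ne k}W^2(q_j,q_j')\Big\}^{1/2}\le L\sqrt{K-1}\,\max_jW(q_j,q_j').\tag{4}$$

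Both kinds of sweep are therefore contractions. The Gaussians, including degenerate ones, are complete under $W$, so Banach's theorem gives the first two claims.

For the query bound, start from point masses at the origin. By Lemma 3 and (F3), the first parallel sweep moves them by at most $Cd$, so $q^\star$ is within $Cd$ of the start. Hence $C\log(2+d/\epsilon)$ sweeps, each computed with error $c\epsilon$, give an $\epsilon$-solution.

To compute an update, draw $\theta_{-k}$ and run the unadjusted Langevin algorithm on the full conditional. With polynomially many queries, the output can be coupled to an exact draw from $\widetilde q_k$ with any inverse polynomial mean squared error (Durmus and Moulines, 2019). Use the sample mean and covariance of polynomially many outputs. By (F1), these may be compared with those of exact draws, whose fourth moments are polynomially bounded. The Powers–Størmer inequality gives

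$$W^2\{N(\mu,\Sigma),N(\mu',\Sigma')\}\le|\mu-\mu'|^2+\operatorname{tr}|\Sigma-\Sigma'|.$$

Markov's inequality and a union bound over the updates complete the proof. ∎

### B.3 Proof of the inequalities in Theorem 3(i)

Let $\sigma^2$ be the largest eigenvalue of any $\Sigma_k$, attained in direction $e_1$ of block $k$. The law of total variance, the Gaussian Poincaré inequality and Lemma 4 give

$$\sigma^2=\mathbb Es+\mathbb V(\mathsf m)\le\max_{1/\kappa\le s\le1}\{s+\sigma^2(1-s)(\kappa s-1)\}.$$

At the maximizing $s$, this reads $\sigma^2(\kappa s+2/s-\kappa-1)\le1$. The minimum of the bracket over $0<s\le1$ is $D(\kappa)$. Thus $\Sigma_k\preceq I/D(\kappa)$ for all $k$. Lemma 4 also gives $\Sigma_k\succeq I/\kappa$. Now use $I/\kappa\preceq V_k\preceq I$. ∎

## C Proof of Lemma 1

**(a)** The weights satisfy $\omega_k\ge0$ and $\sum_k\omega_k\le1$, because they are probabilities of disjoint events for independent coins with biases $\chi_j$. The core block of $\nabla^2U$ is therefore a convex combination of the $\nabla^2U_k$. Also $(-\log\pi)''=1+O(\eta)$. The gradient of $\omega_k$ has norm at most $C/\sqrt N$ and its Hessian has norm at most $C/N$. The remaining terms thus have norm at most $C(\delta+\delta^2)\le\eta$.

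**(b)** The gradient of $\sum_k\omega_k\Delta_k$ is bounded by $CB+CB^2/\sqrt N\le CB$. It vanishes when $S(x_k)>2s_0/3$ for all $k$. Under $\pi^{\otimes KN}$ this fails with probability at most $C/N$, by Chebyshev's inequality. Apply (F2).

**(c)** Fix $\theta_{-k}$, and define a modified conditional of $\theta_k$ by replacing $\chi_k$ with zero in (2). Under it, $x_k\sim\pi^{\otimes N}$ independently of $v_k$, and $v_k$ has potential

$$U_0+\Big(\prod_{j\ne k}\chi_j\Big)\Delta_k.\tag{5}$$

The gradients of the true and modified potentials differ by at most $CB$, and agree when $S(x_k)>2s_0/3$. As in (b), the two conditionals are within $C\delta$, uniformly in $\theta_{-k}$.

The marker marginal of $\widetilde q_k$ is consequently within $C\delta$ of $\pi^{\otimes N}$, whose projection is $N(0,I)$. By (F1), the mean $\mu$ and covariance $\Gamma$ of $x_k$ under $q_k$ satisfy $|\mu|^2+\|\Gamma^{1/2}-I\|_F^2\le C$.

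Under $q_k$, write $x_k=\mu+\varrho\,\Gamma^{1/2}Z$, where $Z\sim N(0,I)$ and $\varrho$ is an independent scalar with $\mathbb E\varrho^2=1$. Then $\|x_k-\varrho Z\|\le C$. The function $S$ is $C/\sqrt N$-Lipschitz, and $\|S(\varrho Z)\|\le C/\sqrt N$ because $h$ is odd and bounded. Hence $\|S(x_k)\|\le C/\sqrt N$, and

$$q_k(\chi_k\ne1)\le C/N\qquad\text{for every }k.$$

So (5) equals $U_k$ except on an event of probability at most $C/N$. On that event, (F2) shows that the two laws of $v_k$ are still within $CB$. Averaging, the core marginal of $\widetilde q_k$ is within $C\delta$ of $r_k^\circ$. The claim follows from (F1).

**(d)** The gradient $\nabla U$ differs from a fixed positive diagonal linear map by a bounded function. By (F2), all full conditionals have uniformly bounded second moments. A parallel sweep therefore maps a compact convex set $\{\Sigma_k\succeq0,\ |\mu_k|^2+\operatorname{tr}\Sigma_k\le\text{const for all }k\}$ into itself. It is continuous by (4), which holds for any condition number after rescaling. Brouwer's theorem gives a solution. ∎

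**Normalization.** In each example we take $\eta$ small enough that the ratio of the bounds in (a) is at most $\kappa$ and the lower bound $\alpha'$ exceeds $1/4$. We then replace $\theta$ by $\sqrt{\alpha'}\theta$. By (b) and (F3), the mode has norm at most $C\sqrt d$, so the rescaled posterior is in $\mathcal P_d(\kappa)$ for large $d$. Variance ratios are unchanged, and a 1-solution after rescaling gives a 2-solution before it. Larger dimensions are reached by appending independent standard normal coordinates to a block, which does not affect the equations for the other coordinates.

## D Details for the variance example

We prove the remaining claims of Theorem 3. Fix $\kappa'$, then $\eta$, then a small $\xi>0$, and take $R=\xi\sqrt N$ with $N$ large. By (3), Lemma 1 applies with $\alpha=1-O(\eta)$, $\beta=\kappa'+O(\eta)$ and $B=CR$, so $\delta=C\xi$. A solution exists, and the posterior variances of $v_1$ and $v_2$ are at most $1/\kappa'+C\xi$.

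Let $q$ be any solution, or any collection of Gaussian or $t$ distributions as in Theorem 3(ii). Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $v_k$ under $q_k$, and put $\sigma^2=(\sigma_1^2+\sigma_2^2)/2$.

**The means.** By (3), the conditional mode $\hat v_1$ under $U_1$ satisfies

$$\{(1-\zeta_R)\kappa'+\zeta_R/s\}\hat v_1+\zeta_R(\ell/s)v_2=O\{\eta(|\hat v_1|+|v_2|)\}.$$

Thus $\hat v_1(\mu_2)=c_1\mu_2$ with $-O(1)\le c_1\le O(\eta)$. In the same way, $\hat v_2(\mu_1)=c_2\mu_1$ with $-O(\eta)\le c_2\le O(1)$. Both modes are $C$-Lipschitz in the conditioning variable, by the implicit function theorem. Lemma 1(c) and (F3) give

$$|\mu_1-c_1\mu_2|+|\mu_2-c_2\mu_1|\le C(\sigma+1).$$

Since $c_1c_2\le O(\eta)\le1/2$, we obtain $|\mu_1|+|\mu_2|\le C(\sigma+1)$. The standardized third absolute moments of the permitted families are uniformly bounded. Hence $\mathbb E_{q_k}|v_k|^3\le C(\sigma+1)^3$ for $k=1,2$.

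**The variances.** Suppose that $\sigma+1\le\xi^2R$. Compare the conditional of $v_1$ under $U_1$ with $N(-\ell v_2,s)$. The derivatives of their potentials agree for $|z|\le R$, and always differ by at most $C|z|$. When $v_2\sim q_2^\circ$ and $v_1\mid v_2\sim N(-\ell v_2,s)$, their mean squared difference is at most

$$C\,\mathbb E|z|^3/R\le C\xi^2(\sigma+1)^2 .$$

By (F1), (F2) and Lemma 1(c),

$$\big|\sigma_1-(\ell^2\sigma_2^2+s)^{1/2}\big|\le C\xi(\sigma+1).$$

The same bound holds with the indices exchanged. Passing to variances, averaging and using $1-\ell^2=sD(\kappa')$, we conclude that

$$\text{either}\quad\sigma+1>\xi^3\sqrt N\qquad\text{or}\qquad|D(\kappa')\sigma^2-1|\le C\xi(\sigma^2+1).\tag{6}$$

If $\kappa>3+2\sqrt2$, choose $\kappa'$ with $D(\kappa')<0$. For small $\xi$ the second alternative is impossible. Since $d=K(N+1)$, we get $\sigma^2\ge cd$, which proves (ii).

If $\kappa<3+2\sqrt2$ and $N$ is large, both alternatives give $\sigma^2\ge(1-C\xi)/\{D(\kappa')+C\xi\}$. Letting $\xi\downarrow0$ shows that the supremum of the variance ratio is at least $\kappa'/D(\kappa')$. Letting $\kappa'\uparrow\kappa$ proves sharpness in (i). ∎

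## E Details for the fixed point example

### E.1 Smoothing

We use shifted grids, in the manner of the equiangle sampling of Chen et al. (2009). Let $\psi:\mathbb R\to[0,1]$ be smooth and 1-periodic. Take it to be zero within $1/\{4(m+1)\}$ of the integers and one at distance at least $1/\{2(m+1)\}$ from them, with first two derivatives $O(m^2)$. Fix a rational mesh $0<a\le\epsilon_0/L_0$.

For $j=0,\dots,m$, let $t^{(j)}$ be the centre of a cell containing $t$ in the grid $a\{\mathbb Z^m+j\mathbf 1/(m+1)\}$. Define

$$\psi_j(t)=\prod_{i=1}^m\psi\Big(\frac{t_i}a-\frac j{m+1}\Big),\qquad F(t)=\frac{\sum_j\psi_j(t)f(t^{(j)})}{\sum_j\psi_j(t)} .$$

Each coordinate gives a factor below one for at most one $j$. Some $\psi_j$ therefore equals one, and the denominator is at least one. Each $\psi_j$ vanishes near the boundaries of its cells, so $F$ is smooth and its first two derivatives are polynomially bounded. Also $\|F-f\|_\infty\le L_0a/2\le\epsilon_0/2$. The value and all derivatives of $F$ at a point are determined by $m+1$ values of $f$.

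### E.2 Proof of Lemma 2

**The Hessian.** The second derivatives of $(t,t')\mapsto\log\{1+\eta\sin(t)g(t')\}$ are $O(\eta)$. In a direction $(\dot u,\dot y)$, the $(i,l)$ term of $U_0$ thus contributes $O(\eta)(\dot u_{2i}^2/M+\dot y_{il}^2)$. Summing gives $\nabla^2U_0=I+O(\eta)$.

In the orthonormal coordinates $(u_k,\sqrt{K-1}\,w_k)$, the form $\frac12\lambda|u_k-w_k|^2-\frac12|u_k|^2$ has Hessian

$$\frac1K\begin{pmatrix}-1&-\sqrt{K-1}\\-\sqrt{K-1}&1\end{pmatrix}\otimes I_m,$$

with eigenvalues $\pm K^{-1/2}$. Together with (3), this handles $k\ge2$.

For $k=1$, first regard $\Delta_1$ as a function of $z_1$. Without the term $J=\gamma RF(T/R)$ in $b_1$, the function $Q_1$ is a quadratic form whose Hessian is within $O(\eta)$ of the one above, extended by zeros. The term $J$ and its first two derivatives are bounded by $\gamma RP$, $C\gamma P$ and $C\gamma P/R$. Since $|z_1|\le CR'$ on the support of the cutoff, including $J$ changes the Hessian of $\Delta_1$ by at most $C\gamma PR'/R=C/P$. The same bounds give $|\Delta_1|\le CR'^2$ and $|\nabla\Delta_1|\le CR'$.

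Now substitute $y\mapsto\eta T(y)$. This map is $2e$-Lipschitz, and its second derivatives add a diagonal matrix with entries of size at most $CR'/\sqrt M$. For large $m$, all $\nabla^2U_k$ therefore have eigenvalues within $O(\eta)$ of $[1-K^{-1/2},1+K^{-1/2}]$. Lemma 1 applies with $B=CR'$ and $\delta=CP^{-1/2}$, and gives the first claim.

Let $q$ be a 2-solution. By Lemma 1(c),

$$W(q_k^\circ,\Pi r_k^\circ)\le3.\tag{7}$$

Let $\mu_k$ and $\rho_k$ be the mean and root mean square norm of $u_k$ under $q_k$, and let $\rho=\max_k\rho_k$.

Under $r_k$, the conditional law of $u_k$ given $v_{-k}$ has the strongly convex potential $\frac12|u_k|^2+\Delta_k$. For $k=2$, this holds because $\Delta_2$ does not involve $y$, and $y$ integrates out since $\mathbb Eg(Z)=0$. Denote the mode by $\hat u_k$, so that $\|u_k-\hat u_k\|\le C\sqrt m$. The gradient of the potential is

$$G_k=(1-\zeta_{R'})u_k+\zeta_{R'}\lambda(u_k-b_k)+Q_k\nabla_{u_k}\zeta_{R'} .$$

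**Step 1: the modes.** Since $|\nabla\Delta_k|\le CR'$, we have $|\hat u_k|\le CR'$. By (7), $\rho\le CR'$. We also claim that

$$|\hat u_k|\le|b_k|.\tag{8}$$

Suppose that $|u_k|>|b_k|$. Then $u_k^T(u_k-b_k)>\frac12|u_k-b_k|^2$. Note also that $-\eta\le u_k^T\nabla_{u_k}\zeta_{R'}\le0$. If $Q_k\le0$, it follows at once that $u_k^TG_k>0$. If $Q_k>0$, then $\lambda u_k^T(u_k-b_k)>\frac12|u_k|^2$ and $Q_k\le2|u_k|^2$, so

$$u_k^TG_k\ge(\tfrac12-2\eta)|u_k|^2>0 .$$

In neither case is $u_k$ the mode, which proves (8).

**Step 2: the register.** Under $r_2$, the $y_{il}$ are conditionally independent given $u_2$, with even densities $\phi\{1+\eta\sin(u_{2i}/\sqrt M)g\}$. Since $\mathbb E\,Z^2g(Z)=e^{-1/2}$, they are centred and uncorrelated, with variances $1+\eta t_i/\sqrt e$, where $t_i=\mathbb E_{r_2}\sin(u_{2i}/\sqrt M)$.

Under $\Pi r_2^\circ$ they are therefore independent. Hence $\mathbb V(T_i)\le C$ and

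$$\mathbb ET_i=\frac{2\sqrt{eM}}{\eta}\Big\{1-\exp\Big(-\frac{\eta t_i}{2\sqrt e}\Big)\Big\}=\mathbb E_{r_2}u_{2i}+O\Big(\frac{\mathbb E_{r_2}u_{2i}^2}{\sqrt M}\Big).$$

By Step 1, these errors sum to at most $CR'^2/\sqrt M=C$. Since $T$ is $C$-Lipschitz, (7) now gives

$$\|T-\mu_2\|_{L^2(q_2)}\le C\sqrt m.\tag{9}$$

**Step 3: the size of the solution.** For $k\ge2$, (7) and (8) give

$$\rho_k\le\frac1{K-1}\sum_{j\ne k}\rho_j+C\sqrt m .$$

Whichever index attains the maximum, it follows that $\rho\le\rho_1+C\sqrt m$. For $k=1$, (7)–(9) give

$$\rho_1\le(1-\eta^2)\rho+(\eta^2-\gamma)\rho+\gamma R\sqrt m+C\sqrt m .$$

Combining these and using $\gamma R\ge1$, we obtain $\rho\le CR\sqrt m\le CP^{19/2}$.

**Step 4: the means.** Let $X_k=|u_k-\hat u_k|$, with $|T-\mu_2|$ added when $k=1$. Under $r_k$ we have $\|X_k\|\le C\sqrt m$, and (8) gives

$$|z_k|\le C\Big(\sum_{j\ne k}|u_j|+R\sqrt m+X_k\Big).$$

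For $j\ne k$, the vector $u_j$ is Gaussian, so $\mathbb E|u_j|^4\le3\rho^4$. Therefore $\|z_k\|\le CP^{19/2}$ and

$$r_k(|z_k|>R')\le C\Big(\frac{\rho^4}{R'^4}+\frac m{R'^2}\Big)\le CP^{-18}.$$

The difference $G_k-\lambda(u_k-b_k)$ vanishes when $|z_k|\le R'$, and otherwise has norm at most $C|z_k|$. Since $\mathbb E_{r_k}G_k=0$, the Cauchy–Schwarz inequality and (7) yield

$$|\mu_k-\mathbb E_{r_k}b_k|\le C\sqrt P.\tag{10}$$

For $k\ge2$, (10) says that $\mu_k$ is within $C\sqrt P$ of the average of $\mu_1,\dots,\mu_K$. Deviations from the average sum to zero, so the same holds for $\mu_1$. As a function of $T$, $b_1$ has Lipschitz constant at most $\eta^2+\gamma P\le2$. By (9),

$$|\mathbb E_{r_1}b_1-(1-\gamma)\mu_2-\gamma RF(\mu_2/R)|\le C\sqrt P .$$

Substituting in (10) for $k=1$ gives $\gamma R\,|F(\mu_2/R)-\mu_2/R|\le C\sqrt P$. Finally, $\gamma R=P^2$. ∎

### E.3 Proof of Theorem 2

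By Lemma 2, the condition number is at most $\kappa_K+O(\eta)$, which is below $\kappa$ for small $\eta$. Normalize as in Section C. Lemma 1(d) gives the first property. Lemma 1(b) gives the third, because $\delta\to0$ and $e^{-U_0}$ factorizes across blocks and does not depend on $f$.

Given a 1-solution, undo the rescaling and clip $\mu_2/R$ to a point $t\in[0,1]^m$. Since $f(\mu_2/R)=f(t)$ lies in the cube, Lemma 2 gives, for large $m$,

$$\|f(t)-t\|_\infty\le\|f(\mu_2/R)-\mu_2/R\|_\infty\le\epsilon_0/2+CP^{-3/2}\le\epsilon_0 .$$

Each query to $U$ can be answered with $m+1$ evaluations of $f$. Finding a 1-solution therefore takes at least $2^{c_0m}/(m+1)$ queries. The dimension $Km+mM+KN$ is polynomial in $m$. Choosing the largest $m$ for which it is at most $d$ proves the second property.

The smooth cutoffs can be built from $e^{-1/t}$, and $\eta$ and the scaling factor can be taken rational. A circuit for $f$ then gives, in polynomial time, a program that evaluates $U$ and $\nabla U$ to any requested precision in polynomial time. The same reduction thus proves PPAD-hardness. ∎
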